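# Connectionist Model Generation with Cores of Nearly Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The core method represents a first-order logic program by a feed-forward network which approximates its single-step operator. If interpretations are spread over $m$ real numbers and $n$ atoms are to be correct in each, the construction of Bader, Hitzler and Hölldobler uses $2^{mn}$ hidden units. We remove $m$ from the exponent for every finite acyclic program. Under their embedding with integer base $b\ge 3$, one hidden layer of $O(mn^2b^n)$ sigmoidal or ReLU units suffices. Under a denser, program-independent embedding, $m\,n^{O(1)}2^n$ units suffice, and $L$ hidden ReLU layers need only $Lm\,n^{O(1)}2^{n/L}$. The implied constants depend on the program and the base. For piecewise polynomial activation functions with arbitrary weights we prove two lower bounds. Under the original embedding, $b^n$ cannot be replaced by a smaller exponential valid for all $m$. For fixed $L$, no embedding improves the worst-case rate $2^{n/L}$ by more than a polynomial factor.

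*Key words:* Neural-Symbolic Integration, Core Method, First-Order Logic Programs, Network Size, Lower Bounds

## 1. Introduction

A few first-order clauses can describe infinitely many ground atoms. A connectionist representation of such clauses should retain as much of this economy as it can. Hence we want to know how large a network must be in order to represent a logic program.

Existence is well understood. Hölldobler, Kalinke and Störr [15] embedded interpretations into the reals and showed that the single-step operator of a program which is acyclic with respect to an injective level mapping can be approximated by 3-layer networks. Hitzler, Hölldobler and Seda [13] extended this to all continuous operators. Explicit networks followed in [4,3,2]. In particular, Bader, Hitzler and Hölldobler distribute an interpretation over $m$ real numbers, prove the approximation theorem in this setting [2, Theorem 21], and construct a network [2, Algorithm 2]. It has one hidden unit for each truth assignment to the $N=mn$ atoms of level at most $n$. Distribution thus lowers the precision required of each input, but the size remains $2^N$. We know of no smaller published bound for 3-layer cores.

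We show that distribution reduces the size to essentially its $m$-th root. Our constructions apply to acyclic programs in which each ground atom depends directly on at most $c$ others. Every finite acyclic program has this property for some $c$.

- Under the embedding of [2], one hidden layer of $O_{b,c}(mn^2b^n)$ sigmoidal or ReLU units suffices. This improves on $2^{mn}$ exponentially whenever $2^m>b$.
- After a change in the place values of the embedding, $2^{N/m}$ units suffice up to a polynomial factor. This is an exponential improvement for every $m\ge2$. With $L$ hidden ReLU layers, the rate becomes $2^{N/(mL)}$.
- For piecewise polynomial units and arbitrary weights, the rate $b^n$ is the best one valid in all dimensions under the embedding of [2]. For fixed $L$, the worst-case rate $2^{N/(mL)}$ is the best under any embedding. For one hidden layer, both lower bounds extend to logistic units with at most exponentially large output weights.

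Sections 2 and 3 fix the terminology. Section 4 contains the constructions and Section 5 the lower bounds. Open problems and earlier work are discussed in Sections 6 and 7, and Section 8 concludes.

## 2. Technical Preliminaries

Distances in $\mathbb R^m$ are measured in the maximum norm. We write $\chi(z)=\exp(2\pi\sqrt{-1}\,z)$.

### 2.1. *Logic Programs*

A program $\mathcal P$ consists of clauses $H\leftarrow L_1\wedge\dots\wedge L_k$, with an atom as head and literals in the body. The Herbrand base is assumed to be countably infinite, and *interpretations* are its subsets. The *single-step operator* $T_{\mathcal P}$ maps $I$ to the set of heads of ground clauses whose bodies are true in $I$.

An *$m$-dimensional level mapping* lists the ground atoms without repetition as $A_{l,d}$, with *level* $l\ge1$ and *dimension* $1\le d\le m$. A merely injective mapping can be completed by fresh atoms which occur in no clause. We order the atoms lexicographically by $(l,d)$.

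**Definition 1** *A program is* acyclic *if, in every ground clause, all body atoms precede the head. It has* width at most $c$, *where $c\ge1$, if for every ground atom $H$ at most $c$ different atoms occur in the bodies of the ground clauses with head $H$.*

This includes the usual case, in which body atoms have smaller level than the head. Moreover, a program which is acyclic for a one-dimensional level mapping is acyclic for every $m$: deal the atoms out to the $m$ dimensions in turn.

If $\mathcal P$ is acyclic and $I,I'$ agree on the first $k$ atoms, then $T_{\mathcal P}(I)$ and $T_{\mathcal P}(I')$ agree on the first $k+1$. Hence $T_{\mathcal P}$ has a unique fixed point, the *supported model* $M_{\mathcal P}$.

**Lemma 2** *Every finite acyclic program has finite width.*

**Proof** If the Herbrand universe is finite, there are only finitely many ground clauses. Otherwise, a variable occurring in a body but not in the head would give some ground head infinitely many body atoms. This is impossible, since each atom has finitely many predecessors. So each clause has at most one ground instance with a given head, and the number of body literals in the program bounds the width. □

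**Example 3** Let $m\ge2$ and $A_{l,d}=p_d(s^{l-1}(0))$. Our running example is

$$\mathcal P_\wedge=\{\;p_1(s(X))\leftarrow p_1(X)\wedge\dots\wedge p_m(X)\;\}.$$

It is acyclic and has width $m$. ⋆

### 2.2. *Artificial Neural Networks*

A hidden unit applies an activation function $\sigma$ to an affine function of the preceding layer. Output units are affine. The *size* of a network is its number of hidden units, and a *3-layer network* has one hidden layer.

A function $\sigma:\mathbb R\to[0,1]$ is *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Examples are the step function and the logistic function $1/(1+e^{-z})$. The *ReLU* is $z_+=\max(z,0)$. As $z_+-(z-1)_+$ is sigmoidal, a construction for arbitrary sigmoidal units gives a ReLU network of twice the size.

For $p,D\ge1$, we call $\sigma$ *$(p,D)$-piecewise polynomial* if, after removal of at most $p$ *breakpoints*, it is a polynomial of degree at most $D$ on each remaining interval. This covers the ReLU as well as the step and triangular functions of [2].

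## 3. The Core Method

The method goes back to Hölldobler and Kalinke [14]. An *embedding* $\iota$, by which we mean any injective map, sends interpretations to $\mathbb R^m$. A network with $m$ inputs and $m$ outputs, the *core*, imitates $T_{\mathcal P}$ on embedded interpretations. Feeding its output back to its input imitates the iteration of $T_{\mathcal P}$.

The *standard embedding* of [2], for an integer $b\ge3$, is

$$\iota(I)_d=\sum_{l:\;A_{l,d}\in I}b^{-l}.$$

To compare different embeddings, we measure the error against the distances which have to be resolved.

**Definition 4** *The* resolution $\rho_n$ *of $\iota$ is the infimum of $\|\iota(I)-\iota(I')\|$ over all $I,I'$ which differ on an atom of level at most $n$. A network $\mathcal N$* approximates $T_{\mathcal P}$ to degree $n$ *if $\rho_n>0$ and*

$$\|\mathcal N(\iota(I))-\iota(T_{\mathcal P}(I))\|\le\rho_n/4\qquad\text{for all }I.$$

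Any embedded interpretation nearest to the output then agrees with $T_{\mathcal P}(I)$ up to level $n$.

## 4. Small Cores for First-Order Programs

### 4.1. *The Underlying Intuition*

For $\mathcal P_\wedge$ and the standard embedding, the first output should be

$$f(x)=\sum_{l\ge1}b^{-(l+1)}\prod_{d=1}^m a_l(x_d),\tag{1}$$

where $a_l$ denotes the $l$-th digit. The $l$-th product is constant on each of $2^{ml}$ small cubes, and the construction of [2] treats these cubes separately.

However, $a_l$ is the restriction of a smooth periodic function of frequency $b^{l-1}$. A product of waves in different variables is a single plane wave,

$$\chi(\xi_1x_1)\cdots\chi(\xi_mx_m)=\chi(\xi\cdot x),$$

and a hidden layer approximates a plane wave as cheaply as a function of one variable. Furthermore, the coefficient $b^{-(l+1)}$ offsets the frequency, so the slopes of these waves do not grow with $l$. Accuracy $\varepsilon$ should therefore cost about $1/\varepsilon$ units in any dimension. It remains to choose an embedding for which $\varepsilon$ close to $2^{-n}$ is enough.

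### 4.2. *A Dense Embedding and its Core*

There are four steps: (i) Embed interpretations block by block. (ii) Read truth values by periodic functions. (iii) Implement products of periodic functions. (iv) Construct the core.

*Embed interpretations block by block:* We use a mixed radix, which lets us treat the old and the new embedding together.

**Definition 5** *Let $k_i\ge1$ and $b_i\ge2^{k_i}+1$ be integers for $i\ge1$. Put $n_i=k_1+\dots+k_i$ and $Q_i=b_1\cdots b_i$, with $n_0=0$ and $Q_0=1$. The levels $n_{i-1}<l\le n_i$ form* block $i$ *and have place values $t_l=2^{n_i-l}/Q_i$. The associated* block embedding *is*

$$\iota(I)_d=\sum_{l:\;A_{l,d}\in I}t_l.$$

*The* dense embedding *is given by $k_i=\lceil2\log_2(i+1)\rceil$ and $b_i=2^{k_i}+1$.*

The standard embedding is the case $k_i=1$, $b_i=b$. For the dense embedding,

$$b_i\le2(i+1)^2,\qquad 2^{n_i}\le Q_i\le2^{n_i}\exp\Big(\sum_{k\ge2}k^{-2}\Big)<2^{n_i+1}.\tag{2}$$

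Let $R_l=\sum_{k>l}t_k$. For $a\in\{0,1\}$, let $X_l^a$ be the set of sums $\sum_kt_kz_k$ with $z_k\in\{0,1\}$ for $k<l$, with $z_l=a$, and with $z_k\in[0,1]$ for $k>l$. The fractional digits are admitted because they arise when the core is iterated.

**Lemma 6** *For all $i\ge0$ we have $R_{n_i}\le1/Q_i-1/Q_{i+1}$. If $l$ lies in block $i$, then:*

*(i) $R_l+1/Q_{i+1}\le t_l\le1/Q_{i-1}$.*

*(ii) The distance between $X_l^0$ and $X_l^1+Q_{i-1}^{-1}\mathbb Z$ is at least $1/Q_{i+1}$.*

*In particular, the $t_l$ decrease, $\iota$ is injective, and $\rho_l\ge1/Q_{i+1}$.*

**Proof** The place values of block $k$ sum to at most $(b_k-2)/Q_k=1/Q_{k-1}-2/Q_k$. Summation over $k>i$ gives the first claim. Part (i) follows from $t_l-R_l=1/Q_i-R_{n_i}$ and $t_l\le R_{n_{i-1}}$.

For (ii), take a point from each of $X_l^0$ and $X_l^1$. Delete the contributions of the blocks before $i$, which are multiples of $1/Q_{i-1}$. The remainders $u,v$ lie in $[0,1/Q_{i-1}-1/Q_i]$. Their digits first differ at a level $k\le l$ in block $i$, so $|u-v|\ge t_k-R_k\ge1/Q_{i+1}$. The distance from $u-v$ to any nonzero multiple of $1/Q_{i-1}$ is at least $1/Q_i$. □

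For the rest of Section 4, fix a block embedding and a level $n$. Let $j$ be the block of $n$, and put

$$J=j+3,\qquad\Lambda=\max_{i\le J+1}b_i,\qquad\eta=\frac1{8Q_{J+1}},\qquad S=114\Lambda^3.$$

Since all $b_i\ge3$, Lemma 6 gives

$$R_{n_J}+2\eta\le\Big(\frac19+\frac1{108}\Big)\frac1{Q_{j+1}}<\frac{\rho_n}4.\tag{3}$$

*Read truth values by periodic functions:* We need periodic functions whose Fourier coefficients decay quickly.

**Definition 7** *A function $\varphi:\mathbb R\to[0,1]$ is a* reader of frequency $q>0$ *if both $\varphi$ and $1-\varphi$ can be written as $\sum_{\nu\in\mathbb Z}\gamma_\nu\chi(\nu qx)$ with*

$$\sum_\nu\sqrt{(1+|\nu|)\,|\gamma_\nu|}\le S.$$

**Lemma 8** *For each $l\le n_J$ there is a reader $\varphi_l$ of frequency at most $1/t_l$ such that $\varphi_l(x)=a$ whenever $x$ is within $2\eta$ of $X_l^a$.*

**Proof** Let $l$ lie in block $i$, and put $q=Q_{i-1}\le1/t_l$ and $\mu=1/Q_{i+1}$. Take the indicator function of the $\mu/2$-neighbourhood of $X_l^1+q^{-1}\mathbb Z$. Convolve it four times with the uniform probability density on $[-\mu/16,\mu/16]$, and call the result $\varphi_l$. It is continuous, has period $1/q$, and takes values in $[0,1]$. By Lemma 6(ii), it equals $a$ within distance $\mu/4\ge2\eta$ of $X_l^a$.

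Put $u=8b_ib_{i+1}$. Each convolution multiplies the $\nu$-th Fourier coefficient by $\sin(\pi\nu/u)/(\pi\nu/u)$. So the coefficients of $\varphi_l$ and of $1-\varphi_l$ are bounded in modulus by $\min\{1,(u/(\pi|\nu|))^4\}$. The sum in Definition 7 is therefore at most

$$(2u+1)\sqrt{1+u}+\frac{2\sqrt2\,u^2}{\pi^2}\sum_{\nu>u}\nu^{-3/2}\le5u^{3/2}\le S.\qquad\square$$

*Implement products of periodic functions:* We begin with the familiar staircase approximation in one variable.

**Lemma 9** *Let $\sigma$ be sigmoidal, let $g:[-1,1]\to\mathbb R$ be $\kappa$-Lipschitz, and let $\delta>0$. Then $g$ is uniformly within $3\delta$ of $g(-1)$ plus a linear combination of $\lfloor2\kappa/\delta\rfloor$ units. The absolute values of the coefficients sum to at most $2\kappa$.*

**Proof** Put $k=\lfloor2\kappa/\delta\rfloor$ and $u_i=-1+2i/(k+1)$. The function

$$g(-1)+\sum_{i=1}^k\big(g(u_i)-g(u_{i-1})\big)\,\mathbf 1[u\ge u_i]$$

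is within $\delta$ of $g(u)$. Its jumps are smaller than $\delta$ and have absolute sum at most $2\kappa$. Replace each indicator by $\sigma(\beta(u-u_i))$. For a given $u$, at most one $i$ satisfies $|u-u_i|<1/(k+1)$, and its term changes by at most $\delta$. For large $\beta$, all other terms together change by at most $\delta$, uniformly in $u$. □

In the next lemma, the size does not depend on the number of variables.

**Lemma 10** *Let $G=\sum_{h=1}^{k}s_hF_h$ with $s_h>0$. Suppose that each $F_h$ is a sum of at most $2^c$ products. Suppose that each of these has at most $c$ factors, all of the form $\varphi(x_d)$ with a reader $\varphi$ of frequency at most $1/s_h$. Then, for every sigmoidal $\sigma$ and $\varepsilon>0$, there is a 3-layer network of size at most*

$$12\pi k^2(2S)^{2c}/\varepsilon$$

*which is within $\varepsilon$ of $G$ whenever $\|x\|\le1$. Its output weights have absolute sum at most $4\pi k^2(2S)^{2c}$.*

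**Proof** Consider a product in $F_h$ with $r\le c$ factors. Let the $i$-th factor have variable $x_{d_i}$, frequency $q_i$ and coefficients $\gamma^{(i)}_\nu$. Multiplying out, we obtain the absolutely convergent series

$$\sum_{\nu\in\mathbb Z^r}\Gamma_\nu\,\chi(\xi_\nu\cdot x),\qquad\Gamma_\nu=\prod_i\gamma^{(i)}_{\nu_i},\qquad\xi_\nu\cdot x=\sum_i\nu_iq_ix_{d_i}.$$

Multiply by $s_h$ and take real parts. Each nonconstant term has the form $g(w\cdot x)$ with $\|w\|_1=1$, where $g$ is a cosine wave with Lipschitz constant

$$\kappa=2\pi s_h|\Gamma_\nu|\,\|\xi_\nu\|_1\le2\pi\prod_i(1+|\nu_i|)\,|\gamma^{(i)}_{\nu_i}|.$$

Here we used $s_hq_i\le1$ and $\sum_i|\nu_i|\le\prod_i(1+|\nu_i|)$. Summing over all terms of all products gives

$$\sum\sqrt\kappa\le V:=\sqrt{2\pi}\,k\,(2S)^c.$$

Apply Lemma 9 to each nonconstant term, with $\delta=\varepsilon\sqrt\kappa/(3V)$. The errors sum to at most $\varepsilon$, and the number of units is at most $\sum2\kappa/\delta\le6V^2/\varepsilon$. In particular, only finitely many terms receive a unit. All constants, including the values $g(-1)$, form an absolutely convergent series, whose sum is the output bias. The output weights have absolute sum at most $\sum2\kappa\le2V^2$. □

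*Construct the core:* We can now prove the main result.

**Theorem 11** *Let $\mathcal P$ be acyclic for an $m$-dimensional level mapping and have width at most $c$. Let $\sigma$ be sigmoidal or the ReLU. For each $n\ge1$ there is a 3-layer network $\mathcal N$ which approximates $T_{\mathcal P}$ to degree $n$ and has size at most*

*(a) $C(b,c)\,m\,n^2\,b^n$ under the standard embedding,*

*(b) $C(c)\,m\,n^{12c+12}\,2^n$ under the dense embedding.*

*In both cases, let $x^{(0)},x^{(1)},\dots$ satisfy $\|x^{(t+1)}-\mathcal N(x^{(t)})\|\le\eta$. If $x^{(0)}=\iota(I)$, then $x^{(t)}$ is within $\rho_n/4$ of $\iota(T_{\mathcal P}^t(I))$ for all $t$. For any $x^{(0)}\in[-1,1]^m$, it is within $\rho_n/4$ of $\iota(M_{\mathcal P})$ for all $t\ge mn_J$, where $mn_J=O(mn)$.*

**Proof** Let $l\le n_J$. Whether $A_{l,d}\in T_{\mathcal P}(I)$ depends only on the truth values of $r\le c$ earlier atoms $A_{l_1,d_1},\dots,A_{l_r,d_r}$. Let $E\subseteq\{0,1\}^r$ be the set of assignments for which it does belong. Writing $\varphi^1=\varphi$ and $\varphi^0=1-\varphi$, define

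$$F_{l,d}(x)=\sum_{a\in E}\prod_{i=1}^r\varphi_{l_i}^{a_i}(x_{d_i}),\qquad G_d(x)=\sum_{l\le n_J}t_lF_{l,d}(x).\tag{4}$$

The sum over all of $\{0,1\}^r$ would be $1$, so $0\le F_{l,d}\le1$ everywhere.

As $l_i\le l$, the readers in $F_{l,d}$ have frequency at most $1/t_l$. Apply Lemma 10 to each $G_d$ with $\varepsilon=\eta$. This gives a network $\mathcal N$ within $\eta$ of $G=(G_1,\dots,G_m)$ on $[-1,1]^m$. Including the factor $2$ for the ReLU, its size is at most

$$192\pi\,m\,n_J^2\,(228\Lambda^3)^{2c}\,Q_{J+1}.$$

For the standard embedding, $n_J=n+3$, $\Lambda=b$ and $Q_{J+1}=b^{n+4}$. For the dense embedding, (2) yields

$$\Lambda\le2(n+5)^2,\qquad n_J\le n+4\log_2\Lambda,\qquad Q_{J+1}\le\Lambda^5Q_{j-1}\le\Lambda^52^n.\tag{5}$$

This proves the two size bounds.

To prove correctness, put $N'=mn_J$. For $1\le k\le N'$, let $Y_k(I)$ consist of the vectors $(\sum_lt_lz_{l,d})_d$ where all $z_{l,d}\in[0,1]$ and $z$ gives the truth values in $I$ of the first $k$ atoms. Let $Z_k(I)$ be the set of points within $2\eta$ of $Y_k(I)$, and let $Z_0(I)=[-1,1]^m$. All these sets lie in $[-1,1]^m$, because $R_0\le1-1/Q_1$.

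Suppose that $x\in Z_k(I)$ and put $k'=\min(k+1,N')$. If $A_{l,d}$ is among the first $k$ atoms, then so are the atoms of smaller level in dimension $d$. By Lemma 8, $\varphi_l(x_d)$ is therefore its truth value in $I$. By acyclicity, the functions $F_{l,d}$ return the truth values in $T_{\mathcal P}(I)$ of the first $k'$ atoms. Thus $G(x)\in Y_{k'}(T_{\mathcal P}(I))$, and every point within $\eta$ of $\mathcal N(x)$ belongs to $Z_{k'}(T_{\mathcal P}(I))$.

Finally, $Z_{N'}(I)$ contains $\iota(I)$, and by (3) all its points are within $\rho_n/4$ of $\iota(I)$. Taking $k=N'$ proves approximation to degree $n$ and, by induction on $t$, the first claim about iteration. Starting from $k=0$ with $I=M_{\mathcal P}$ proves the second. □

Since $\rho_n\le b^{-n}$ for the standard embedding, part (a) gives uniform error $\varepsilon\le1/2$ with $O_{b,c}(m\,\varepsilon^{-1}\log^2(1/\varepsilon))$ units.

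**Example 12** Take $\mathcal P_\wedge$ with $m=20$ and $b=4$. The construction of [2] has $2^{20n}$ hidden units. Theorem 11 gives $O(n^22^{2n})$ under the same embedding and $n^{O(1)}2^n$ under the dense one. ⋆

### 4.3. *Several Hidden Layers*

Further layers can extract the leading digits exactly, as in [7,6]. The construction above then handles the remaining digits together with the clauses.

**Theorem 13** *Let $\mathcal P$ be as in Theorem 11 and let $L\ge2$. Under the dense embedding, $T_{\mathcal P}$ is approximated to degree $n$ by a ReLU network with $L$ hidden layers and size at most $C(c)\,L\,m\,n^{12c+14}\,2^{n/L}$.*

**Proof** For $0\le i<L$, let $\ell_i$ be the largest of $n_0,n_1,\dots$ which is at most $in/L$. Then $\ell_i\ge in/L-\log_2\Lambda$. We arrange that, on input $\iota(I)$, the following are affine functions of layer $i$:

- the truth values of all atoms of level at most $\ell_i$;
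- the remainders $y_d=\sum_{l>\ell_i,\;A_{l,d}\in I}t_l$.

This holds for the input layer $i=0$.

Suppose it holds for layer $i-1$. By Lemma 6(i), each remainder lies in one of $2^{\ell_i-\ell_{i-1}}\le\Lambda2^{n/L}$ disjoint closed intervals, and this interval determines its digits up to level $\ell_i$. Place a ramp made of two ReLUs across each gap between consecutive intervals. Each new digit is an affine combination of these ramps. The old digits and remainders are nonnegative, so each can be copied by one ReLU. The new remainders are obtained by subtraction. Layer $i$ thus needs at most $m(2\Lambda2^{n/L}+n+1)$ units.

For the last hidden layer, write $\ell_{L-1}=n_k$ and $Q=Q_k$. A head of level at most $n_k$ depends only on known truth values. It is computed exactly with one ReLU per assignment in $E$, which takes at most $2^cmn$ units in all.

For the other heads, use as variables the known truth values and the numbers $Qy_d\in[0,1]$. In (4), read a known truth value by $z\mapsto\sin^2(\pi z/2)$, which is a reader of frequency $1/2$. Read an atom of level $l'>n_k$ by $z\mapsto\varphi_{l'}(z/Q)$. The modified $F_{l,d}$ still return the correct truth values, and their readers have frequency at most $1/(Qt_l)$, because $Qt_l\le1$.

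Apply Lemma 10 to $\sum_{n_k<l\le n_J}Qt_lF_{l,d}$ with $\varepsilon=Q\eta$, and divide the output by $Q$. This takes at most $192\pi mn_J^2(2S)^{2c}Q_{J+1}/Q$ ReLUs. By (2) and (5), we have $Q_{J+1}/Q\le\Lambda^62^{n/L}$, and the size bound follows. The total error is at most $\eta+R_{n_J}<\rho_n/4$. □

## 5. Lower Bounds

### 5.1. *The Standard Embedding*

For $m\ge2$, put $r=\lfloor m/2\rfloor$ and

$$\lambda=\frac1b\sum_{k=0}^{b-1}\cos^{2r}\frac{\pi k}b,\qquad\alpha=-\log_b\lambda.$$

Then $0<\alpha\le1$ and

$$1-\alpha\le\log_b\big(1+(b-1)\cos^{2r}(\pi/b)\big).$$

So $\alpha$ tends to $1$ exponentially fast as $m$ grows. We show that $\mathcal P_\wedge$ requires on the order of $\varepsilon^{-\alpha}$ units. The first step is an anti-concentration estimate, obtained by the method of Esseen [9] and Halász [12].

**Lemma 14** *Let $h\ge0$, and let $U_1,\dots,U_m$ be independent and uniform on $\{\sum_{i=0}^{h-1}a_ib^i:a_i\in\{0,1\}\}$. If $|w_d|\ge1$ for all $d$, then for every $\tau\in\mathbb R$,*

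$$\Pr\big[\,|w\cdot U-\tau|\le1/2\,\big]\le\pi^2\lambda^h.$$

**Proof** The function $\psi(\xi)=|\mathbb E\,\chi(\xi U_1)|$ has period $1$, and

$$\int_0^1\psi^{2r}=\Pr[U_1+\dots+U_r=U_{r+1}+\dots+U_{2r}]=\Pr\Big[\sum_{i=0}^{h-1}Z_ib^i=0\Big],$$

where the $Z_i$ are independent integer variables with $\mathbb E\,\chi(\xi Z_i)=\cos^{2r}(\pi\xi)$. By Fourier inversion modulo $b$, each residue class has probability at most $\lambda$ under $Z_i$. Given $Z_0,\dots,Z_{i-1}$, the equation permits at most one residue class for $Z_i$. Hence the integral is at most $\lambda^h$. Periodicity then gives

$$\int_{-1}^1\psi(w_d\xi)^{2r}\,d\xi\le\frac{2\lceil|w_d|\rceil}{|w_d|}\lambda^h\le4\lambda^h.$$

The function $(\sin\pi z)^2/(\pi z)^2=\int_{-1}^1(1-|\xi|)\chi(\xi z)\,d\xi$ is nonnegative, and it is at least $4/\pi^2$ for $|z|\le1/2$. So the probability in question is at most

$$\frac{\pi^2}4\int_{-1}^1\prod_{d=1}^{2r}\psi(w_d\xi)\,d\xi.$$

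Hölder's inequality bounds this by $\pi^2\lambda^h$. □

**Theorem 15** *Let $m\ge2$ and $\varepsilon>0$, and use the standard embedding. Suppose that a 3-layer network of size $K$, with $(p,D)$-piecewise polynomial units and arbitrary weights, is within $\varepsilon$ of $\iota(T_{\mathcal P_\wedge}(I))$ at every $\iota(I)$. Then*

$$K+1\ge\frac{\varepsilon^{-\alpha}}{C\,p\,D^C},$$

*where $C$ depends only on $b$ and $m$. In particular, for fixed $p$ and $D$, approximation to degree $n$ requires size $\Omega(b^{\alpha n})$.*

**Proof** We construct a linear test which detects the function $f$ of (1), but which, when placed at random, rarely detects a given hidden unit.

*The test.* Let $s\ge0$ be least with $q:=2^{s+1}\ge D+2$. Let $h\ge0$ and $l=h+2s+1$. Let $Y_1$ be the set of subset sums of

$$b^{-(h+1)},\dots,b^{-(h+s)},\;b^{-l},$$

and let $Y_2=\dots=Y_m$ be the set of subset sums of

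$$b^{-(h+s+1)},\dots,b^{-(h+2s)},\;b^{-l}.$$

Each $Y_d$ has $q$ elements and lies in $[0,b^{-h}/2]$. In increasing order, their $l$-th digits are $0,1,\dots,0,1$.

The divided-difference weights $1/\prod_{y'\in Y_d\setminus\{y\}}(y-y')$ annihilate polynomials of degree at most $q-2$. They alternate in sign, and are positive exactly where $a_l(y)=1$. Rescale them to weights $\omega_d(y)$ whose positive members sum to $1$. The negative members then sum to $-1$. With $Y=Y_1\times\dots\times Y_m$ and $X=b^{-h}U$, where $U$ is as in Lemma 14, define

$$\Delta_Xg=\sum_{y\in Y}\;g(X+y)\prod_{d=1}^m\omega_d(y_d).$$

All points $X+y$ are embedded interpretations, and the coefficients have absolute sum $2^m$.

*The target.* At no level strictly between $h$ and $l$ do $y_1$ and $y_2$ both have digit $1$. Therefore

$$f(X+y)=f(X)+b^{-(l+1)}\prod_da_l(y_d),$$

and $\Delta_Xf=b^{-(l+1)}$ for every $X$.

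*A hidden unit.* Let $g(x)=\sigma(w\cdot x+\theta)$, and choose $d$ with $|w_d|$ minimal. If $w_d=0$, summation over $y_d$ gives $\Delta_Xg=0$. Otherwise, suppose that

$$|w\cdot(X+y)+\theta-\tau|>|w_d|\,b^{-h}/2\tag{6}$$

for all $y\in Y$ and all breakpoints $\tau$. Then the argument of $\sigma$ meets no breakpoint along any grid line in direction $d$. On each such line, $g$ is a polynomial of degree at most $D$, so again $\Delta_Xg=0$. Apply Lemma 14 to $w/|w_d|$ and take a union bound over $y$ and $\tau$. This shows that (6) fails with probability at most $\pi^2pq^m\lambda^h$.

*Comparison.* If $K\pi^2pq^m\lambda^h<1$, there is an $X$ for which $\Delta_X$ annihilates all hidden units, and hence the first output of the network. It follows that $b^{-(l+1)}\le2^m\varepsilon$. Thus

$$\varepsilon<2^{-m}b^{-(h+2s+2)}\quad\Longrightarrow\quad K\ge\frac{b^{\alpha h}}{\pi^2pq^m}.$$

Take the largest $h\ge0$ satisfying the premise. Then $b^h\ge\varepsilon^{-1}2^{-m}b^{-(2s+3)}$, and $\alpha\le1$ gives

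$$K+1\ge\frac{\varepsilon^{-\alpha}}{\pi^2p\,(2q)^m\,b^{2s+3}}.$$

If there is no such $h$, the right side is below $1$, so the inequality still holds. As $2^{s+1}=q\le6D$, the theorem follows. □

**Example 16** For $b=4$ we get $b^\alpha=4/(1+2^{1-r})$. In Example 12, the smallest 3-layer ReLU core under the standard embedding therefore has size between $\Omega(3.99^n)$ and $O(n^24^n)$. ⋆

### 5.2. *Arbitrary Embeddings*

Next we show that no embedding, however irregular, has a better worst-case exponential rate than the dense one. We use Warren's theorem [19] in the form given by Goldberg and Jerrum [11]: *if $k\ge m$ and $\Delta\ge1$, then $k$ real polynomials of degree at most $\Delta$ in $m$ variables attain at most $(8e\Delta k/m)^m$ sign vectors in $\{-1,0,1\}^k$.* The layerwise count follows [7], with inputs in the role of parameters.

**Theorem 17** *Let $\iota$ be any embedding into $\mathbb R^m$, let $n\ge2$, and let $L,p,D\ge1$. There is an acyclic program of width $1$, consisting of one ground clause, with the following property. Every network with at most $L$ hidden layers of $(p,D)$-piecewise polynomial units which approximates its operator to degree $n$ has size at least*

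$$\frac{2^{n/L}}{1000\,n^2\,p\,D^{L+1}}.$$

**Proof** Let $H=A_{n,1}$. For each of the $m(n-1)$ atoms $A$ of level below $n$, consider the program $\{H\leftarrow A\}$. Suppose that each has an approximating network of size at most $K$. These networks are nonconstant, so $K\ge1$.

The vectors $\iota(\emptyset)$ and $\iota(\{H\})$ differ by at least $\rho_n$ in some coordinate. Take that output of the network for $A$, and subtract the midpoint of the two values. As the error is below $\rho_n/2$, the sign of the resulting function $g_A$ at $\iota(I)$ determines whether $A\in I$. The functions $g_A$ therefore attain at least $2^{m(n-1)}$ sign vectors.

We refine a partition of $\mathbb R^m$ layer by layer, for all these networks at once. Suppose that, on each current part, the arguments of the units in hidden layer $i$ are polynomials of degree at most $D^{i-1}$. This holds for $i=1$ with a single part. Subdivide each part according to the signs of the differences between these arguments and the breakpoints. There are at most $m(n-1)Kp$ differences, so a part splits into at most $(8enKpD^L)^m$ parts. On each of them, the outputs of layer $i$ are polynomials of degree at most $D^i$.

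After $L$ steps, all $g_A$ are polynomials of degree at most $D^L$ on each part, where they attain at most $(8enD^L)^m$ sign vectors. Taking $m$-th roots, we obtain

$$2^{n-1}\le(Kp)^L\,(8enD^L)^{L+1}.$$

The claim follows, since $2(8e)^2<1000$. □

The hard clause may depend on $n$ and $\iota$. This suffices for a comparison with Theorems 11(b) and 13, whose bounds are uniform over all programs of a given width.

**Corollary 18** *Fix $c,L\ge1$. For an embedding into $\mathbb R^m$, consider the least size with which ReLU networks with $L$ hidden layers approximate, to degree $n\ge2$, the operators of all acyclic programs of width at most $c$. Its minimum over all embeddings lies between $\Omega(n^{-2}2^{n/L})$ and $O(m\,n^{12c+14}2^{n/L})$. The dense embedding attains the upper bound for all $n$ simultaneously.*

### 5.3. *Logistic Units*

**Corollary 19** *Consider 3-layer logistic networks in which the weights into each output unit have absolute sum at most $W$. Under the approximation hypothesis of Theorem 15, their size satisfies*

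$$K+1\ge\frac{\varepsilon^{-\alpha}}{C\log^C(3+W/\varepsilon)},\qquad C=C(b,m).$$

*For such networks, Theorem 17 holds with the bound $2^n/(Cn^2\log^3(3+W/\rho_n))$, where $C$ is absolute and $\rho_n>0$.*

**Proof** On the strip $|\operatorname{Im}z|\le2$, the logistic function is holomorphic and bounded by $1/\sin2$. By Cauchy's estimate, on any real interval of length $1$ it is within $4^{-D}$ of its Taylor polynomial of degree $D$ at the midpoint. Outside $[-D,D]$ it is within $e^{-D}$ of $0$ or $1$. So it is uniformly within $e^{-D}$ of a $(2D+1,D)$-piecewise polynomial function.

Substituting this function changes each output by at most $We^{-D}$. For the first claim, choose the least $D\ge1$ with $We^{-D}\le\varepsilon$, and apply Theorem 15 with $2\varepsilon$. For the second, require $We^{-D}\le\rho_n/8$. The error then stays below $\rho_n/2$, which is all that the proof of Theorem 17 uses. □

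By Lemma 10, the networks of Theorem 11 have $W$ polynomial in $n$ for fixed $b$ and $c$, so they belong to this class.

## 6. Further Work

For fixed $m$ and the standard embedding, a gap remains between the exponents $\alpha$ and $\min(1,m\log_b2)$. It vanishes as $m$ grows, but we have not determined the exact exponent. We also have no matching lower bound for logistic units with unrestricted output weights.

Our constants grow exponentially with the width, and the polynomial factors for the dense embedding are large. They would have to be reduced before an implementation could profit from the smaller exponent. Whether cores of this size can be found by training is a separate question.

## 7. Related Work

The existence results [15,13] rest on Funahashi's theorem [10] and give no size bound. The networks of [4,3,2] enumerate truth assignments, and [1] uses iterated function systems instead. The survey [8] places this work in context. The recent construction of Mejri [16] concerns finite propositional Horn programs, with one coordinate per atom.

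Most of our tools are classical. The passage from Fourier expansions to sigmoidal networks underlies [10] and Barron's theorem [5]. Reading symbols from Cantor-type codes is central to [18] and to bit extraction [7,6]. The extraction of many digits per layer, and its limits, appear in [6]. Mixed radices and Cantor sets with shrinking relative gaps are standard. Safran [17] obtains depth separations with unrestricted weights by forcing first-layer hyperplanes to meet many hard locations, which he places in general position. Theorem 15 uses the same covering principle. In our case the locations are dictated by the embedding and many lie on common hyperplanes, which is why divided differences and Lemma 14 are needed.

## 8. Conclusion

For acyclic programs of bounded width, and hence for every finite acyclic program, we have strengthened the approximation theorem of [2] as follows. Sizes are given up to polynomial factors.

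(i) Under the standard embedding, a 3-layer core needs at most $b^n$ units in any dimension, in place of $2^{mn}$.

(ii) Under the dense embedding it needs at most $2^n$ units, and $L$ hidden ReLU layers need at most $2^{n/L}$.

(iii) The 3-layer cores generate the supported model up to level $n$ from any state in $[-1,1]^m$, even with noise of size $\eta$ at every step.

(iv) For piecewise polynomial units and fixed depth, the rate in (i) is the best one valid in all dimensions, and the worst-case rates in (ii) are the best under any embedding.
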